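# From Condensation to Non-Uniqueness: The Infinite-Head Limit of Softmax Attention Can Be Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-field theory describes the training of a wide layer by a deterministic equation. For multi-head softmax attention with Gaussian initialization, this description has been justified when the query and key matrices are merged into one parameter. We prove that it can fail when they are trained separately. We give a least-squares problem with three training sequences on which the mean-field equation has at least three solutions and gradient flow has no deterministic infinite-head limit. No weight explodes. The failure occurs in two stages. First, heads with large weights condense onto uniform attention. This state then becomes unstable, and sampling noise passes from rare, fast heads to common, slow ones, reaching a fixed size in a time independent of the number of heads. We also determine the exact threshold. For independent initial weights with density proportional to $\exp(-|x|^\alpha/\alpha)$ and $\alpha\ge2$, the limit is deterministic on every training problem if and only if $\alpha\ge3$.

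## 1 Introduction

A layer that averages $m$ independently initialized units is expected to forget its random seed as $m\to\infty$. For two-layer networks this is a theorem under suitable regularity conditions: on bounded time intervals, training converges to the unique solution of a mean-field equation [1–3]. The same reasoning is applied to Transformers, with attention heads as the units [4, 5].

Petit, Poon and Peyré [5] recently established existence, uniqueness and stability of this equation for softmax attention from every sub-Gaussian initialization. They train the score matrix $K^\top Q$ as a single parameter, and note that separate matrices $(Q,K,V)$ need not satisfy their hypotheses. This leaves a basic question open: does an attention layer with separately trained, Gaussian-initialized queries, keys and values have a deterministic infinite-head limit?

We show that in general it does not. A head of norm $R$ can amplify perturbations at a rate of order $R^3$, while a fraction $e^{-O(R^2)}$ of Gaussian heads have that norm. Heads of norm $R$ therefore need only time $O(R^2/R^3)$ to react to a disturbance created by heads of norm $2R$. These times are summable over dyadic scales. The main difficulty is to prove that the disturbances do not cancel, since the square loss acts against them.

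Our contributions are the following.

1. **Existence:** For every training problem, weight norms grow at most linearly in time, and every limit point of finite-head training solves the mean-field equation (Proposition 1 and Theorem 1).
2. **Non-uniqueness and randomness:** Under Gaussian initialization and square loss, the equation can have several solutions, and the trained predictions can remain random as $m\to\infty$ (Theorem 2).
3. **Sharp threshold:** Cubic-exponential tails restore uniqueness, and no smaller tail exponent suffices (Corollary 1).

## 2 Related Works

**Mean-field limits of attention.** Bordelon, Chaudhry and Pehlevan [4] derive dynamical mean-field descriptions of several Transformer limits, including infinitely many heads. Their embedding dimension grows with the number of heads. We keep it fixed, as in [5], which is the closest earlier work. Theorem 1 of [5] requires the gradient of a unit, and its local Lipschitz constant, to grow at most linearly in the parameters. With separate queries and keys, these quantities grow quadratically and cubically. Our results show that the conclusion of that theorem then fails.

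**Non-uniqueness and error cascades.** Scheutzow [6] showed that locally Lipschitz coefficients do not guarantee uniqueness for abstract McKean–Vlasov equations. Bolley, Cañizo and Carrillo [7] recover uniqueness under exponential moment conditions, and our positive result uses their truncation method. The idea that errors can cross infinitely many scales in finite time is due to Lorenz [8]. Delayed departure from an equilibrium that has lost stability is classical [9], as are conservation laws for factorized weights [10]. We establish such a cascade for the gradient flow of an attention layer.

## 3 Preliminaries

### 3.1 Basic Notations

We write $|\cdot|$ for the Euclidean norm, $\langle\theta\rangle=1+|\theta|$, and $x_\pm=\max(\pm x,0)$. The standard basis vectors are $\mathbf e_i$. A subscript $0$ on a parameter denotes its initial value.

### 3.2 Training Task

**Definition 1 (Attention head).** A head has parameters $\theta=(Q,K,V)$ with $Q,K\in\mathbb R^{p\times d}$ and $V\in\mathbb R^{d\times d}$. Given fixed readout vectors $u_1,\dots,u_L\in\mathbb R^d$, its output on $X=(x_1,\dots,x_L)$ is
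$$
\phi(\theta;X)=\sum_{i,j=1}^L\pi_{ij}\,u_i\cdot Vx_j,\qquad
\pi_{ij}=\frac{\exp(Qx_i\cdot Kx_j)}{\sum_{j'}\exp(Qx_i\cdot Kx_{j'})}.
$$

The usual factor $p^{-1/2}$ can be absorbed by rescaling the tokens and the readout. For training sequences $X^1,\dots,X^n$, let $\Phi(\theta)=(\phi(\theta;X^i))_{i\le n}$. The loss $\mathcal L:\mathbb R^n\to[0,\infty)$ has a Lipschitz gradient. The square loss is $\mathcal L(F)=\frac12|F-y|^2$.

### 3.3 Mean-Field Solutions

**Definition 2 (Solution).** A solution started from a probability measure $\mu$ is a continuous path $F:[0,T]\to\mathbb R^n$ such that
$$
\dot\theta_t=\sum_{i=1}^n r_i(t)\nabla\Phi_i(\theta_t),\qquad r=-\nabla\mathcal L(F),\qquad F(t)=\int\Phi(\theta_t)\,d\mu(\theta_0).\tag{1}
$$

This is the mean-field equation written along its characteristics. Draw an i.i.d. sequence from $\mu$, and let $\mu^m$ be the empirical measure of its first $m$ terms. Started from $\mu^m$, equation (1) is gradient flow for the average of $m$ heads, with the usual mean-field scaling of time by $m$. We denote its solution by $F^m$.

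## 4 Theoretical Results

### 4.1 Problem Formulation and Main Theorems

We ask whether $F^m$ converges in probability, in $C([0,T];\mathbb R^n)$, to a deterministic path. For $\alpha\ge2$, let $\mu_\alpha$ have density proportional to $e^{-U}$, where $U(\theta)=\alpha^{-1}\sum_i|\theta_i|^\alpha$ and the sum runs over all entries. Thus $\mu_2$ is standard Gaussian initialization.

**Proposition 1 (No explosion).** For every training problem there is a constant $C$ such that $|\theta_t|\le|\theta_0|+C\int_0^t|r|$. If $\mu$ has a finite fourth moment, the loss is nonincreasing along every solution, and $r$ is bounded in terms of the initial loss.

**Theorem 1 (Existence and uniqueness).** Fix any training problem and any $T>0$.

1. If $\mu$ has a finite fourth moment, then almost surely $(F^m)$ is relatively compact and all its limit points are solutions started from $\mu$.
2. If $\int\exp(\epsilon_0|\theta|^3)\,d\mu<\infty$ for some $\epsilon_0>0$, the solution is unique and $F^m$ converges to it almost surely.

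**Theorem 2 (Random limit).** Let $2\le\alpha<3$, $d\ge3$, $p\ge1$ and $\eta\in(0,1)$. There exist a readout, three labeled sequences of length nine, and constants $T,\delta>0$ such that the following holds for the square loss and initialization $\mu_\alpha$.

1. The paths $F_3^m$ and $-F_3^m$ have the same law, and
$$\liminf_{m\to\infty}\mathbb P\Big(\max_{t\le T}|F_3^m(t)|\ge\delta\Big)\ge1-\eta.$$
2. No subsequence of $F^m$ converges in probability to a deterministic path.
3. Equation (1) has at least three solutions started from $\mu_\alpha$. One of them has $F_3\equiv0$.

**Corollary 1 (Sharp threshold).** Let $\alpha\ge2$ and $d\ge3$. Initialization $\mu_\alpha$ yields a deterministic infinite-head limit on every training problem if and only if $\alpha\ge3$.

The rest of this section develops Theorem 2. From here on, $C$ denotes constants depending only on $\alpha,d,p$.

### 4.2 Key-Query Dynamics

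The construction has two small parameters $\kappa,\tau\in(0,1)$, chosen in this order. All tokens are multiples of $\mathbf e_1$, with coefficients
$$
X^1=\tfrac13(1,\dots,1),\quad X^2=(0,1,-1,0,1,1,1,0,0),\quad X^3=(0,1,-1,0,2,1,0,-1,-2).
$$
The labels are $y=(-1,-\tau,0)$ and the horizon is $T=3\tau/2$. The readout is
$$
u_1=3\mathbf e_1,\quad (u_2,u_3,u_4)=\tfrac{27}8(-1,-1,2)\mathbf e_2,\quad (u_5,u_6,u_7)=\tfrac38(1+\kappa,-2,1-\kappa)\mathbf e_3,\quad u_8=u_9=0.
$$
Put $q=Q\mathbf e_1$, $k=K\mathbf e_1$ and $w=q\cdot k$. Let $v,c,b$ be the first three entries of $V\mathbf e_1$. Define
$$
f(w)=\frac94-\frac{81}{4(5+4\cosh w)},\qquad g(w)=\frac{3\sinh w}{1+2\cosh w},\qquad h(w)=\frac{1+\kappa}2g(2w)-g(w).
$$

**Proposition 2 (Reduced dynamics).** We have $\Phi=(v,\ v+cf(w),\ bh(w))$, and each head conserves $\Delta=|q+k|\,|q-k|$. With $a=r_2$, $\rho=r_3=-F_3$ and $N(w)=\sqrt{\Delta^2+4w^2}$,
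$$
\dot w=N(w)\big(acf'(w)+\rho bh'(w)\big),\qquad\dot c=af(w),\qquad\dot b=\rho h(w).\tag{2}
$$

The only critical point of $f$ is $w=0$, which is uniform attention. The function $h$ is odd, with $h'(0)=\kappa>0$ but $h(+\infty)<0$. A head displaced from $w=0$ by the residual $\rho$ therefore first reduces that residual, and later increases it.

### 4.3 Condensation Stage

Let $(\bar w,\bar c)(\beta)$ solve $\bar w'=N(\bar w)\bar cf'(\bar w)$ and $\bar c'=f(\bar w)$, starting from $(w_0,c_0)$ at $\beta=0$. Define the *seed*
$$\xi(\beta)=-\int b_0h(\bar w(\beta))\,d\mu.$$
It vanishes for $\mu_\alpha$ and has order $m^{-1/2}$ for a sample from $\mu_\alpha$.

We isolate the properties of a sample that the proof uses. Set
$$
\Gamma(\theta)=e^{U(\theta)/2}\min\{1+|w|^{-1},\,e^{|\theta|^3}\},\qquad M=2\int\Gamma\,d\mu_\alpha.
$$
Appendix A.5 shows that $M<\infty$. For $\gamma\ge1$ and $R=\lceil2\gamma^{1/3}\rceil$, let $\mathcal G_\gamma$ be the box on which $q_1,c\in[R,R+1]$, $b\in[1,2]$, the entries of $k$ lie in $[-R^{-2},R^{-2}]$, and all other entries lie in $[-1,1]$. Integrating the density gives a constant $C_1\ge1$ with
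$$\mu_\alpha(\mathcal G_\gamma)\ge2\exp(-C_1\gamma^{\alpha/3})\qquad(\gamma\ge1).$$

**Definition 3 (Seeded initialization).** A finitely supported $\mu$, with $w_0\ne0$ on its support, is *seeded* if there is $\xi_0>0$ such that:

- **(S1)** $|F(0)|\le\tau^2$ and $\int\Gamma\,d\mu\le M$.
- **(S2)** $\xi_0\le\xi(\beta)\le2\xi_0$ for all $\beta\in[-\tau^2,0]$.
- **(S3)** $\max\{\mu(\mathcal G_\gamma),\xi_0\}\ge\exp(-C_1\gamma^{\alpha/3})$ for all $\gamma\ge1$.

In Propositions 3–5, $\mu$ is seeded and $\tau$ is sufficiently small, independently of $\mu$.

**Proposition 3 (Two stages).** On $[0,T]$ we have $|a|+|\rho|\le C\tau$ and $\frac12\le\dot a\le2$. The function $a$ has a unique zero $t_*\in[\tau/2,T)$. For $B(t)=\int_{t_*}^ta$ and $B_T=B(T)$,
$$0\le B(t)\le B(0)\le\tau^2,\qquad \tau^2/10\le B_T\le B(0)/3.$$

Call a head *fast* if $\Delta\ge1$ and $c_0\ge1$. Before $t_*$, fast heads condense toward $w=0$. After $t_*$, they are repelled from it.

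From now on, $\bar w$ and $\bar c$ are evaluated at $\beta=B(t)-B(0)$. They then solve (2) with the same $a$ and with $\rho$ replaced by zero. Define $D(t)=bh(w)-b_0h(\bar w)$ and $J(t)=\int_0^t|\rho|$. By construction,
$$
\rho(t)=\xi\big(B(t)-B(0)\big)-\int D(t)\,d\mu.\tag{3}
$$

**Proposition 4 (Stability during condensation).** The bound $|D(t)|\le C\Gamma(\theta_0)J(t)$ holds for all heads on $[0,t_*]$, and for all heads that are not fast on $[0,T]$. Consequently, $\xi_0/2\le\rho\le3\xi_0$ on $[0,t_*]$.

### 4.4 Cascade Stage

**Proposition 5 (Finite-time cascade).** For a suitable $\kappa=\kappa(\alpha,d,p)$ and every sufficiently small $\tau$, there is $\delta>0$ such that $J(T)\ge\delta$ for every seeded initialization. In particular, $\delta$ does not depend on $\xi_0$.

**Proof sketch.** Appendix A.4 contains the complete argument.

*(1) Arrival times.* The quantity
$$
\sigma(\gamma)=\min_{t\in[t_*,T]}\Big\{B(t)+\gamma^{-1}\log\frac1{J(t)}\Big\}\tag{4}
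$$
measures, on the clock $B$, when amplification at rate $\gamma$ brings the accumulated residual to order one.

*(2) No cancellation.* We integrate (3) against weights decaying at rate about $\gamma$. Heads with larger rates contribute with the sign of the seed, because their period of negative feedback is short. Slower heads contribute a small error. A downward induction on $\gamma$ shows that the negative part of $\rho$ is small in each such integral.

*(3) Summation.* The heads in $\mathcal G_\gamma$ then give $\sigma(\gamma)\le\sigma(2\gamma)+C\gamma^{\alpha/3-1}$. These increments are summable over dyadic scales because $\alpha<3$.

**Proposition 6 (Random samples are seeded).** Fix $\kappa$ and $\eta$. For sufficiently small $\tau$, samples from $\mu_\alpha$ satisfy $\liminf_m\mathbb P(\mu^m\text{ is seeded})\ge(1-\eta)/2$.

Theorem 2 follows from Propositions 5 and 6 and the symmetry $b\mapsto-b$.

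## 5 Discussion

### 5.1 Conclusion

Factorizing the score matrix changes whether the infinite-head limit is well defined. Under Gaussian initialization, vanishing sampling noise can select among different solutions within a fixed training time. In our example, finite-head training stays away from the symmetric solution with probability close to one. Bounded initialization, including a truncated Gaussian, always restores a deterministic limit.

### 5.2 Limitations

The counterexample has an exact symmetry, and we do not claim that the failure occurs for generic data. The constant $\delta$ is very small, so the theorem does not measure the effect at practical head counts. We study one layer with fixed token dimension and a fixed readout. A separately trained output projection in each head is not covered.

## A Theory Details

### A.1 Theory Details for Existence and Uniqueness

In this subsection only, constants may depend on the training problem and, in the proof of Theorem 1, on $\mu$ and $T$.

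**Proof for Proposition 1.** Softmax has bounded derivatives, so
$$
|\Phi|\le C|\theta|,\qquad|\nabla\Phi|\le C\langle\theta\rangle^2,\qquad|\nabla^2\Phi|\le C\langle\theta\rangle^3.\tag{5}
$$
In row $i$, the score equals $\log\pi_{ij}$ up to a constant independent of $j$. Differentiating along the ray through $\theta$ gives
$$
\theta\cdot\nabla\phi=\phi+2\sum_i\operatorname{Cov}_{j\sim\pi_{i\cdot}}\big(\log\pi_{ij},\,u_i\cdot Vx_j\big).
$$
Since $\sum_j\pi_{ij}|\log\pi_{ij}|\le\log L$, the right side is at most $C|\theta|$ in absolute value. Hence $\frac d{dt}|\theta_t|\le C|r|$.

A finite fourth moment now permits differentiation under the integral in (1), which gives $\frac d{dt}\mathcal L(F)=-\int|\dot\theta_t|^2d\mu$. Finally, $|\nabla\mathcal L|^2\le2\operatorname{Lip}(\nabla\mathcal L)\,\mathcal L$ because $\mathcal L\ge0$. ∎

**Proof for Theorem 1.** (1) The finite system has a locally Lipschitz vector field, so Proposition 1 gives a unique global solution. Almost surely, $\mu^m\to\mu$ weakly with bounded fourth moments. By Proposition 1 and (5), the paths $F^m$ are then uniformly bounded and uniformly Lipschitz, hence relatively compact.

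Along a convergent subsequence, the flow maps $\theta_0\mapsto\theta_t$ converge locally uniformly. The bound $|\Phi(\theta_t)|=O(\langle\theta_0\rangle)$ gives uniform integrability, so we can pass to the limit in (1).

(2) Given two solutions, put $Y(t)=\int\langle\theta_0\rangle^2|\theta_t-\theta_t'|\,d\mu$. By (5), $|r-r'|\le CY$ and
$$|\dot\theta_t-\dot\theta'_t|\le C\langle\theta_0\rangle^3|\theta_t-\theta_t'|+C\langle\theta_0\rangle^2Y.$$
Split the integral at $\langle\theta_0\rangle^3=\Lambda\ge1$, and use $|\theta_t-\theta'_t|\le C\langle\theta_0\rangle$ on the tail. This gives $\dot Y\le C\Lambda Y+Ce^{-\Lambda/C}$ almost everywhere.

If $Y(t_0)=0$, then $Y(t)\le C\exp(C\Lambda(t-t_0)-\Lambda/C)$. Letting $\Lambda\to\infty$ shows that $Y$ vanishes on an interval of fixed length after $t_0$. Iteration proves uniqueness, and part (1) gives convergence. ∎

### A.2 Theory Details for Key-Query Dynamics

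**Proof for Proposition 2.** For scalar token coefficients $x_j$, the attention output at position $i$ is $V\mathbf e_1\,G(x_iw)$, where $G(w)=\frac d{dw}\log\sum_je^{wx_j}$. For $X^1$ we have $G=1/3$. For $X^2$ and $X^3$, the sums are $(e^{-w/2}+2e^{w/2})^2$ and $(1+2\cosh w)^2$. Thus
$$
G_2(w)=\frac{2e^w-1}{2e^w+1},\qquad G_2(w)+G_2(-w)=\frac6{5+4\cosh w},\qquad G_3=\tfrac43g.
$$
Substituting the readout gives $\Phi$.

With $\psi=acf'+\rho bh'$, we have $\dot q=\psi k$ and $\dot k=\psi q$. Hence $\frac d{dt}(q\pm k)=\pm\psi(q\pm k)$, and $\Delta$ is conserved. Since $\Delta^2=(|q|^2+|k|^2)^2-4w^2$, equation (2) follows. ∎

**Proof for Proposition 3.** By (S1), (5) and Proposition 1, $|\dot F|\le C$. So $|F|\le C\tau$, which gives $|a|+|\rho|\le C\tau$ and $r_1=-1+O(\tau)$. Because $\nabla\Phi_2\cdot\nabla\Phi_1=1$,
$$\dot a=-r_1+O(|a|+|\rho|)=1+O(\tau),\qquad a(0)=-\tau+O(\tau^2).$$
Therefore $t_*=\tau+O(\tau^2)$, $B(0)=\tau^2/2+O(\tau^3)$ and $B_T=\tau^2/8+O(\tau^3)$. ∎

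We will use the following consequences: $|a|\le1$, $J\le1$, and
$$
\tfrac14(t-t_*)^2\le B(t)\le(t-t_*)^2,\qquad |c-c_0|+|\bar c-c_0|\le C\tau^2,\qquad|b-b_0|\le CJ.\tag{6}
$$

### A.3 Theory Details for Condensation

We write $E$ for any factor of the form $Ce^{C|\theta_0|}$. Since $U\ge|\theta|^2/2-C$, every such factor satisfies $E\le Ce^{U(\theta_0)/4}\le C\Gamma$. Here and below, $\Gamma=\Gamma(\theta_0)$. Note also that $\Delta\le|\theta_0|^2$.

For $\Delta\ge1$, we linearize the drift with the odd increasing coordinate
$$
z(w)=w\exp\int_0^w\Big(\frac{\Delta}{N(x)f'(x)}-\frac1x\Big)dx.
$$
Let $\tilde g,\tilde h$ denote $g,h$ as functions of $z$, and put $\bar z=z(\bar w)$.

**Lemma 1.** The following statements hold with absolute constants, uniformly in $\Delta\ge1$ and $\kappa\in(0,1)$.

1. $|f'|+|h'|\le Cg'$ and $|z|\ge|w|/C$. The function $z(w)/w$ is bounded for $|w|\le1$.
2. $0<\tilde g'(z)\le C/(1+|z|)$, and $\tilde g'\ge1/C$ for $|z|\le e^8$.
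3. $\tilde h'(z)\le(\kappa-\chi_0\mathbf 1_{|z|\ge1})\,\tilde g'(z)$ for some $\chi_0\in(0,1)$.
4. For a function $\omega$ with $|\omega|\le C$,
$$\dot z=\Delta\big(ac+\rho b\,\omega(z)\big)z+\kappa\Delta\rho b.\tag{7}$$

*Proof.* We have
$$f'(w)=\frac{81\sinh w}{(5+4\cosh w)^2},\qquad g'(w)=\frac{3(2+\cosh w)}{(1+2\cosh w)^2}.$$
Thus $g'\asymp e^{-|w|}$, and $g'$ is strictly decreasing in $|w|$. Also $f'=w+O(w^3)$ near zero, and $|f'|\asymp e^{-|w|}$ for $|w|\ge1$.

Since $(1+4w^2)^{-1/2}\le\Delta/N\le1$, we get $z=w+O(w^3)$ near zero. On each bounded interval, $z/w$ and $z'$ lie between positive constants. For $|w|\ge1$ we have $z'/|z|=\Delta/(N|f'|)\ge1/C$. These facts give statements 1 and 2.

Put $\chi(w)=1-g'(2w)/g'(w)$. Then $h'\le(\kappa-\chi)g'$. The function $\chi$ is continuous, positive away from zero, and tends to one at infinity. This gives statement 3.

Finally, (2) gives $\dot z=\Delta acz+\Delta\rho b\,zh'/f'$. The function $\omega=h'/f'-\kappa/z$ is $O(w)$ near zero and bounded elsewhere. ∎

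In particular, $f,g,h$ are Lipschitz both in $z$ and, on each half-line, in $\log|z|$.

**Proof for Proposition 4.** By (6), $|D|\le CJ+C|b_0|\,|g(w)-g(\bar w)|$.

*Step 1: a bound for all heads.* For $|c-c_0|\le1$, the field $(Ncf',f)$ has Lipschitz constant at most $C(1+\Delta)(1+|c_0|)$. Since $\int_0^T|a|\le C\tau^2$, Grönwall's inequality gives
$$|w-\bar w|\le C\langle\theta_0\rangle^3J\exp\big(C\tau^2(1+\Delta)(1+|c_0|)\big).$$
For small $\tau$, the exponent is always at most $1+|\theta_0|^3$. If $\Delta\le1$ or $|c_0|\le1$, it is at most $1+|\theta_0|^2/5$, which proves the claim for these heads. For the others, it remains to prove $|g(w)-g(\bar w)|\le E(1+|w_0|^{-1})J$ on the stated intervals.

*Step 2: logarithmic comparison.* Let $\Delta,|c_0|\ge1$, and put
$$Y=\big|\log(z/\bar z)\big|+\sqrt\Delta\,|c-\bar c|,\qquad\underline z(t)=\min\Big\{1,\min_{s\le t}|\bar z(s)|\Big\}.$$
While $Y\le1$, Lemma 1 gives $\dot Y\le C\sqrt\Delta\,Y+C\langle\theta_0\rangle^3|\rho|/\underline z$. Hence $Y\le E_1J/\underline z$ for a sufficiently large fixed factor $E_1$ of type $E$. By continuity, this holds up to the first time $t_2$ at which $E_1J=\underline z$. Until then,
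$$|g(w)-g(\bar w)|\le C\min(1,|\bar z|)\,E_1J/\underline z.$$

Suppose $c_0\le-1$. Since $\beta\le0$, we have $|\bar z|\ge|z_0|$ throughout $[0,T]$. The required bound follows before $t_2$. After $t_2$, it follows from the boundedness of $g$.

Now suppose the head is fast and $t\le t_*$. Then $|\bar z|$ decreases, so before $t_2$,
$$|g(w)-g(\bar w)|\le EJ.\tag{8}$$
After $t_2$, (8) is immediate if $E_1J(t)\ge1$. Otherwise, $|z(t_2)|\le e|\bar z(t_2)|=eE_1J(t_2)$. Since $ac\le0$, equation (7) gives $\frac d{dt}|z|\le E_1|\rho|(1+|z|)$. Thus $|z|+|\bar z|\le CE_1J$, and (8) holds on all of $[0,t_*]$.

*Step 3: the residual.* On $[0,t_*]$, equation (3) and (S1) give $|\rho-\xi|\le C\tau\max_{[0,t_*]}|\rho|$. Take $C\tau\le1/6$ and apply (S2). ∎

### A.4 Theory Details for the Cascade

**Proof for Proposition 5.** Choose $C_2\ge1$ such that $U(\theta)\ge4\gamma^{\alpha/3}/C_2$ whenever $|\theta|^3\ge\gamma/4$. Put
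$$\varepsilon=\frac1{40C_1C_2},\qquad C_*=\frac{3C_1}{1-2^{\alpha/3-1}}.$$
We choose $\kappa$ in Step 4, depending only on $\varepsilon$. We then take $\tau$ small, and finally $\gamma_0$ large depending on all previous choices. None of these depends on $\mu$. Throughout, $\gamma\ge\gamma_0$.

For a fast head, set $\lambda=(1-\varepsilon/3)\Delta c_0$. By (6), for small $\tau$,
$$\lambda\le\Delta c(t)\le(1+\varepsilon)\lambda\qquad(0\le t\le T).$$

**Step 1: weights and the induction hypothesis.** Let $\mathcal W_\gamma$ consist of the functions $W(t)=\exp(-\int_{t_*}^t\nu a)$, where $\nu$ is continuous with values in $[\gamma,(1+\varepsilon)\gamma]$. Thus $e^{-2\gamma B}\le W\le e^{-\gamma B}$. For such a weight, write
$$
\|\psi\|=\int_0^T|\psi|W\,dt,\qquad[\psi]=\int_{t_*}^T\psi W\,dt,\qquad S_x=\max_{[t_*,T]}WJ^x.
$$
For $t\ge t_*$, also define
$$J_\Lambda(t)=\int_0^te^{\Lambda(B(t)-B(\max(s,t_*)))}|\rho(s)|\,ds.$$

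Proposition 4 and (6) give
$$\|\rho\|\ge\xi_0/(C\sqrt\gamma),\qquad J(t_*)\le C\tau\sqrt\gamma\,\|\rho\|.\tag{9}$$
We deduce
$$
[J]\le[J_{\gamma/2}]\le C\tau\|\rho\|,\qquad\frac{\|\rho\|}{3\gamma}\le S_1\le C\sqrt\gamma\,\|\rho\|.\tag{10}
$$
Indeed, the part $s\le t_*$ of $[J_{\gamma/2}]$ is at most $CJ(t_*)/\sqrt\gamma$, and the rest is at most $T\|\rho\|$. The upper bound on $S_1$ follows from $WJ\le J(t_*)+\|\rho\|$. For the lower bound, integrate by parts in $\|\rho\|\le J(t_*)+\int_{t_*}^TW\,dJ$.

Since $a$ is increasing, $a(s)\int_s^TW\le W(s)/\gamma$ for $s\ge t_*$. Hence, for $\psi\ge0$,
$$\Big[\int_{t_*}^{\,\cdot}a\psi\Big]\le[\psi]/\gamma.\tag{11}$$

We prove the following statement for all $\gamma\ge\gamma_0$:
$$
\mathsf H(\gamma):\qquad\|\rho_-\|\le\tfrac1{10}\|\rho\|\ \text{ for every }W\in\mathcal W_\gamma,\qquad\text{and}\qquad\sigma(\gamma)\le C_*\gamma^{\alpha/3-1}.
$$
It holds above a threshold depending on $\mu$. Indeed, $\rho$ is positive up to a time strictly after $t_*$, so $\|\rho_-\|$ decays exponentially in $\gamma$, while (9) bounds $\|\rho\|$ below. Also $\sigma(\gamma)\le\gamma^{-1}\log(1/J(t_*))$.

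It therefore suffices to prove $\mathsf H(\gamma)$ assuming $\mathsf H(\gamma')$ for all $\gamma'\ge(1+\varepsilon)\gamma$. Fix $W\in\mathcal W_\gamma$.

**Step 2: representation of a fast head.** Consider a fast head with $|\theta_0|^2\le\gamma$. The map $(w,b)\mapsto(-w,-b)$ preserves (2) and $D$, so we may assume $b_0\ge0$. Put
$$A=\Delta\int_0^tac,\qquad\bar A=\Delta\int_0^ta\bar c,\qquad\Omega=\Delta\int_0^t\rho b\,\omega.$$
Then $|\Omega|\le EJ$ and $\bar z=e^{\bar A}z_0$. Let $\hat b$ be the projection of $e^{-\Omega}b$ onto $[b_0/2,2b_0]$, and define
$$
I(t)=\kappa\Delta\int_0^te^{-A}\rho\hat b,\qquad
P=\tilde g\big(e^A(z_0+I)\big)-\tilde g(e^Az_0),\qquad
H=\tilde h\big(e^A(z_0+I)\big)-\tilde h(e^Az_0).
$$

Until the projection first acts, (7) gives $z=e^{A+\Omega}(z_0+I)$. When it acts, either $|\Omega|\ge1/4$ or $|b-b_0|\ge b_0/4$, so $b_0\le EJ$ from then on. Using Lemma 1 before that time and the boundedness of $g,h$ afterwards, we obtain
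$$
\begin{aligned}
b_0|g(w)-g(\bar w)|&\le b_0|P|+Cb_0|A-\bar A|+EJ,\\
|D-b_0H|&\le Cb_0|A-\bar A|+EJ.
\end{aligned}\tag{12}
$$

By (8), both $|A-\bar A|$ and $\Delta|c-\bar c|$ are at most $EJ(t_*)$ at time $t_*$. Moreover,
$$\tfrac d{dt}(A-\bar A)=\Delta a(c-\bar c),\qquad\tfrac d{dt}(c-\bar c)=a\big(f(w)-f(\bar w)\big).$$
Applying (11) twice gives
$$\big[|A-\bar A|\big]\le E[J]+C\Delta\gamma^{-2}\big[|g(w)-g(\bar w)|\big].$$
Multiply by $b_0$, insert (12), and use $\Delta\le\gamma$ to absorb the term containing $A-\bar A$. With (10), this yields
$$\big[|D-b_0H|\big]\le C\gamma^{-1}b_0\big[|P|\big]+E\tau\|\rho\|.\tag{13}$$

**Step 3: heads that contribute only an error.** There are four classes.

(a) If $|\theta_0|^2>\gamma$, then $|D|\le C\langle\theta_0\rangle\le C\Gamma e^{-\gamma/5}\le C\Gamma e^{-\gamma B_T}$. In all remaining classes, assume $|\theta_0|^2\le\gamma$.

(b) If the head is not fast, Proposition 4 and (10) give $[|D|]\le C\Gamma\tau\|\rho\|$.

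For a fast head, $A$ decreases before $t_*$. Hence, whenever $(1+\varepsilon)\lambda\le\Lambda$,
$$|H|+|P|\le C\min(1,e^A|I|)\le E\min(1,J_\Lambda)\quad\text{on }[t_*,T].$$

(c) If $\lambda\le\gamma/4$, take $\Lambda=\gamma/2$. Then (10) and (13) give $[|D|]\le C\Gamma\tau\|\rho\|$.

(d) If $\gamma/4<\lambda<(1+3\varepsilon)\gamma$, take $\Lambda=(1+5\varepsilon)\gamma$. Integration by parts gives
$$J_\Lambda(t)\le(1+\Lambda)\max_{t_*\le s\le t}e^{\Lambda(B(t)-B(s))}J(s).$$
Use $\min(1,x)\le x^{\gamma/\Lambda}$ and $W(t)e^{\gamma(B(t)-B(s))}\le W(s)$. Since $\gamma/\Lambda\ge1-5\varepsilon$, we get $W\min(1,J_\Lambda)\le C\gamma S_{1-5\varepsilon}$. These heads satisfy $|\theta_0|^3\ge\gamma/4$. By the choice of $C_2$,
$$\big[|D|\big]\le C\Gamma\Big(\tau\|\rho\|+\gamma e^{-\gamma^{\alpha/3}/C_2}S_{1-5\varepsilon}\Big).$$

**Step 4: heads that reinforce the seed.** The remaining heads are fast, with $|\theta_0|^2\le\gamma$ and $\lambda\ge(1+3\varepsilon)\gamma$. Call this set $\mathcal A$.

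For such a head, $W'=e^{A(t_*)-A}$ belongs to $\mathcal W_\lambda$. By $\mathsf H(\lambda)$ and $b_0/2\le\hat b\le2b_0$,
$$I(T)\ge\tfrac14\kappa\Delta b_0e^{-A(t_*)}\int_0^T|\rho|W'\,dt\ge0.\tag{14}$$
For $t_*\le t\le s$ we have $W(t)e^{A(t)-A(s)}\le W(s)$. It follows that $[e^A|I(T)-I|]\le E\tau\|\rho\|$. We may therefore replace $I(t)$ by $I(T)$ in the definitions of $P$ and $H$, and (13) remains valid. After this replacement,
$$P=\int_{z_0}^{z_0+I(T)}\tilde g'(e^A\zeta)\,e^A\,d\zeta\ge0.$$
Let $P_{\rm out}$ be the part of this integral on which $|e^A\zeta|\ge1$. Lemma 1 gives $H\le\kappa P-\chi_0P_{\rm out}$. We claim that, for an absolute constant $C_3\ge1$,
$$[P]\le C_3\varepsilon^{-1}\big([P_{\rm out}]+W(T)\big).\tag{15}$$

On $[t_*,T]$ we have $\frac d{dt}\log(We^A)\ge\varepsilon\lambda a$. Only points with $|e^{A(t_*)}\zeta|<1$ contribute to $P-P_{\rm out}$. Suppose such a point reaches $|e^A\zeta|=1$ at time $t_\zeta=t_*+x$, and put $\ell=(\lambda x+\sqrt\lambda)^{-1}$.

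For $t\in[t_*,t_\zeta]$, Proposition 3 gives $B(t_\zeta)-B(t)\ge x(t_\zeta-t)/4$. Hence
$$
\int_{t_*}^{t_\zeta}We^A\,dt\le(We^A)(t_\zeta)\min\Big\{x,\frac4{\varepsilon\lambda x}\Big\}\le\frac{8\ell}\varepsilon(We^A)(t_\zeta).
$$
During the next $\ell$ units of time, $A$ increases by at most $4\lambda(x+\ell)\ell\le8$. If $t_\zeta+\ell\le T$, the point therefore contributes at least $\ell(We^A)(t_\zeta)/C$ to $[P_{\rm out}]$, by Lemma 1.

The other relevant points, including those that never reach $|e^A\zeta|=1$, satisfy $|e^{A(T)}\zeta|\le e^8$. Since $We^A$ increases, together they contribute at most $CW(T)$. This proves (15).

Now fix $\kappa=\chi_0\varepsilon/(101C_3)$. Then $[H_+]\le\kappa[P]$ and $[H]\le-100\kappa[P]+W(T)$. For $\gamma_0$ large, (13) gives
$$
\begin{aligned}
[D_+]&\le2\kappa|b_0|[P]+E\tau\|\rho\|,\\
[D]&\le-99\kappa|b_0|[P]+E\big(\tau\|\rho\|+e^{-\gamma B_T}\big).
\end{aligned}
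$$

Put $\mathcal P=\int_{\mathcal A}|b_0|[P]\,d\mu$. Integrate all the estimates over $\mu$, using (3), (S1), $\xi>0$, and $\rho>0$ on $[0,t_*]$. We obtain
$$\|\rho_-\|\le2\kappa\mathcal P+\mathcal R,\qquad\|\rho\|\ge99\kappa\mathcal P-\mathcal R,\tag{16}$$
where
$$\mathcal R=C\Big(\tau\|\rho\|+e^{-\gamma B_T}+\gamma e^{-\gamma^{\alpha/3}/C_2}S_{1-5\varepsilon}\Big).$$

**Step 5: a lower bound from the condensed heads.** Let $Z=\|\rho\|+\kappa\mathcal P$. We show that
$$e^{-\gamma B_T/2}\le S_{1/2}\le e^{2C_1\gamma^{\alpha/3}}Z.\tag{17}$$
The first inequality follows from $S_{1/2}\ge e^{-2\gamma\sigma(2\gamma)}$ and $\mathsf H(2\gamma)$, because $\alpha<3$ and $B_T\ge\tau^2/10$.

If $\xi_0\ge\exp(-C_1\gamma^{\alpha/3})$, the second follows from (9) and $S_{1/2}\le1$. Otherwise, (S3) gives $\mu(\mathcal G_\gamma)\ge\exp(-C_1\gamma^{\alpha/3})$.

For $\gamma_0$ large, every head in $\mathcal G_\gamma$ belongs to $\mathcal A$ and satisfies $b_0\ge1$, $|z_0|\le1$ and $4\gamma\le\lambda\le\gamma^{3/2}$. On $[t_*,T]$, the contraction accumulated in the first stage gives
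$$A(t)\le-\lambda B(0)+2\lambda B_T\le0.$$
Thus $|e^Az_0|\le1$, and Lemma 1 gives $P\ge C^{-1}\min(1,e^AI(T))$.

Let $t_1$ attain $S_{1/2}$. Apply the upper bound on $S_1$ in (10) to the weight $W'$, and use (14). This yields
$$I(T)\ge\frac{\kappa}{C\gamma}e^{-A(t_1)}J(t_1).$$
Set $B_2=B(t_1)+(4\gamma)^{-1}\log(1/J(t_1))$. Then $P\ge\kappa/(C\gamma)$ whenever $t\ge t_*$ and $B(t)\ge B_2$.

Since $S_{1/2}\le e^{-\gamma B_2}$, the first inequality in (17) gives $B_2\le B_T/2$. The clock $B$ therefore crosses $[B_2,B_2+1/\gamma]$ during $[t_*,T]$. This takes time at least $1/\gamma$, and throughout the crossing
$$W\ge e^{-2}W(t_1)J(t_1)^{1/2}=e^{-2}S_{1/2}.$$
Hence $[P]\ge\kappa S_{1/2}/(C\gamma^2)$. Integrating over $\mathcal G_\gamma$ proves (17).

**Step 6: closing the induction.** By (10), (17) and the choice of $\varepsilon$,
$$
S_{1-5\varepsilon}\le S_1^{1-10\varepsilon}S_{1/2}^{10\varepsilon}\le C\sqrt\gamma\,e^{\gamma^{\alpha/3}/(2C_2)}Z,
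\qquad
e^{-\gamma B_T}\le e^{2C_1\gamma^{\alpha/3}-\gamma B_T/2}Z.
$$
Taking $\tau$ small and then $\gamma_0$ large gives $\mathcal R\le Z/100$. The second inequality in (16) now implies $\kappa\mathcal P\le\|\rho\|/50$. The first then implies $\|\rho_-\|\le\|\rho\|/10$.

Finally, take $W=e^{-\gamma B}$, for which $S_1=e^{-\gamma\sigma(\gamma)}$ and $S_{1/2}=e^{-\gamma\sigma(2\gamma)}$. Since $Z\le2\|\rho\|\le6\gamma S_1$, inequality (17) gives
$$\sigma(\gamma)\le\sigma(2\gamma)+3C_1\gamma^{\alpha/3-1}\le C_*\gamma^{\alpha/3-1}.$$
This proves $\mathsf H(\gamma)$. At $\gamma=\gamma_0$, definition (4) gives
$$J(T)\ge\delta:=\exp(-C_*\gamma_0^{\alpha/3}).\qquad∎$$

### A.5 Theory Details for the Random Limit

**Finiteness of $M$.** The measure $e^{-U/4}d\theta$ is a finite product measure with bounded coordinate densities. Conditioning on all coordinates except $k_1$ shows that it gives $\{|w|\le x\}$ mass at most $Cx\log(e/x)$ for $x\le1$. Hence, for $R\ge1$,
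$$\int\min\{1+|w|^{-1},e^{R^3}\}\,e^{-U/4}d\theta\le CR^6.$$
The shell $R-1\le|\theta|<R$ thus contributes at most $CR^6e^{-(R-1)^2/8}$ to $M$. This is summable over integers $R\ge1$. ∎

**Proof for Proposition 6.** Almost surely every head has $w_0\ne0$. Since $\int\Phi\,d\mu_\alpha=0$, the law of large numbers gives (S1) with probability tending to one.

The variables $b_0$ are centered and independent of $(q_0,k_0,c_0)$. Thus $\sqrt m\,\xi(0)$ converges in law to a nondegenerate centered Gaussian, whose variance does not depend on $\tau$. Also $|\frac d{d\beta}h(\bar w)|\le C\langle\theta_0\rangle^3$. Independence and the Cauchy–Schwarz inequality give
$$
\mathbb E\max_{-\tau^2\le\beta\le0}m|\xi(\beta)-\xi(0)|^2\le\tau^2\int_{-\tau^2}^0m\,\mathbb E\,\xi'(\beta)^2\,d\beta\le C\tau^4.
$$
For small $\tau$, the event
$$\sqrt m\,\xi(0)\ge3\tau,\qquad\max_\beta\sqrt m\,|\xi(\beta)-\xi(0)|\le\tau$$
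therefore has lower limiting probability at least $(1-\eta)/2$. On this event, (S2) holds with $\xi_0=\frac23\xi(0)$, and $\xi_0\ge m^{-3/5}$ for large $m$.

At most $C\log m$ distinct boxes $\mathcal G_\gamma$ have $\mu_\alpha$-mass at least $m^{-3/5}$. By Chebyshev's inequality and a union bound, with probability tending to one they all satisfy $\mu^m(\mathcal G_\gamma)\ge\frac12\mu_\alpha(\mathcal G_\gamma)$. For every other $\gamma$, we have $\exp(-C_1\gamma^{\alpha/3})\le m^{-3/5}\le\xi_0$. This proves (S3). ∎

**Proof for Theorem 2.** The reflection $b\mapsto-b$ preserves $\mu_\alpha$ and maps a solution $(F_1,F_2,F_3)$ to $(F_1,F_2,-F_3)$. Hence $F_3^m$ has a symmetric law.

The events that the sample is seeded and that its reflection is seeded are disjoint and equally likely. On either event, Proposition 5 gives $\max_{t\le T}|F_3^m|\ge J(T)/T\ge\delta$. Proposition 6 completes part 1.

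By symmetry, a deterministic subsequential limit would satisfy $F_3=-F_3$, hence $F_3\equiv0$. This contradicts part 1 and proves part 2.

For part 3, apply Theorem 1 to the problem consisting of the first two sequences. Along its solution, $b$ is constant, centered and independent of $w$. So $F_3\equiv0$, and this path also solves the full problem.

By part 1, with positive probability $\max_{t\le T}|F_3^m|\ge\delta$ for infinitely many $m$. Theorem 1 then supplies a solution started from $\mu_\alpha$ with $\max_{t\le T}|F_3|\ge\delta$. Its reflection is a third solution. ∎

Corollary 1 follows from Theorems 1 and 2, since $\mu_\alpha$ satisfies the moment condition of Theorem 1(2) whenever $\alpha\ge3$.
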